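# Generating random correlation matrices has the worst-case arithmetic exponent of matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a random $d\times d$ correlation matrix can be generated in exact real arithmetic with the usual elementary and quantile functions. Let $\omega$ be the exponent of matrix multiplication. Any generator whose support is the set of all correlation matrices needs at least a constant times $d^\omega$ operations in the worst case. This holds even if linear operations and rejected trials are free. If the generator also returns the determinant, the Cholesky factor or the partial correlations on a vine, the bound holds for almost every accepted trial and for any distribution with a density. It holds in the same sense for Haar orthogonal matrices. Conversely, the vine method can be run on every regular vine in $O(d^\tau)$ operations for each $\tau>\omega$. Finally, the uniform distribution can be generated with an expected $O(d^2\log d)$ operations on very long numbers, so the first bound does not extend to expected cost if $\omega>2$.

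*AMS subject classifications:* 62H20, 65C10, 68Q17

*Keywords:* Correlation matrix; Dependence vines; Onion method; Matrix multiplication; Lower bound

## 1. Introduction

Lewandowski, Kurowicka and Joe [1] extended the partial correlation method of Joe [2] and the onion method of Ghosh and Henderson [3]. Both extensions generate a correlation matrix $R$ with density proportional to $\det(R)^{\eta-1}$, now called the LKJ distribution. One of their main concerns was speed. In their compiled code for $d=80$, the onion method was three times faster than the $C$-vine and a hundred times faster than the $D$-vine. Later generators use angles [4] or the Bartlett decomposition [5,6]. The fastest ones obtain a Cholesky factor in $O(d^2)$ operations and then multiply it by its transpose.

Can a different method avoid the multiplication? We show that in exact real arithmetic, with a wide class of functions allowed, none can in the worst case. The least exponent for generating the entries of an LKJ matrix is the exponent $\omega$ of matrix multiplication. It is known that $2\le\omega<2.372$ [7], and a recent preprint gives $\omega\le 9/4$ [8]. Whether $\omega=2$ is open. Our lower bound uses only the support of the distribution, so it also applies to nonsingular Wishart and inverse Wishart matrices. We know of no earlier lower bound for these problems beyond the size of the output.

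The closest earlier results concern algorithms that receive a matrix as input. Baur and Strassen [9] showed that computing its determinant is as hard as matrix multiplication. Bürgisser, Karpinski and Lickteig [10] did the same for problems such as finding an orthogonal basis. A generator has no input. It chooses its own matrix, and there may be no cheap way to steer it to a given one. Our proof starts from Strassen's idea of expanding a computation in a Taylor series [11]. We show that the complexity of the cubic term survives both reparametrization and minimization over the random inputs. A cheap generator therefore forces the squared distance from its support to have a simple cubic term. For the positive semidefinite cone, that term contains matrix multiplication.

Section 2 describes the model. Section 3 proves the main lower bound, and Section 4 gives bounds that hold for almost every accepted trial. Section 5 shows that every regular vine attains the optimal exponent. Expected time is treated in Section 6, and Section 7 concludes.

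## 2. Generators and their cost

Throughout, $d\ge6$ and $n=\lfloor d/3\rfloor$. We write $\mathcal E$ for the set of $d\times d$ correlation matrices and $\mathcal P$ for the cone of positive semidefinite matrices. Both sets are closed.

### 2.1. The model

As is customary in random variate generation [12], real numbers are stored exactly and independent uniform variables are available.

**Definition 1** (*Generator*). A generator is a rooted tree of instructions, possibly infinite. A *value* is any affine combination, with constant real coefficients, of the results of earlier instructions. There are three kinds of instruction.

1. A *draw* produces a new uniform variable on $(0,1)$.
2. An *operation* applies to one or two values a real analytic function with an open domain.
3. A *test* chooses one of two branches according to whether a value is positive.

Each leaf either rejects, or accepts and returns a vector of values. A *trial* is one passage from the root to a leaf, and its *cost* is the number of instructions executed. We assume that a trial is almost surely well defined and finite, and is accepted with positive probability. The *output law* is the law of the returned vector given acceptance.

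Linear operations are free in this definition, and the tree may depend on $d$ in any way. This only strengthens the lower bounds. Upper bounds stated in terms of *arithmetic steps* count linear operations as well.

**Definition 2** (*Tame generator*). A generator is tame if the functions in its operations are definable, with real parameters, in one o-minimal expansion of the real field.

The Pfaffian closure of $\mathbb R_{\mathrm{an},\exp}$ is such a structure [13,14]. It contains multiplication, division, real powers, $\exp$, $\log$, and the sine and cosine on bounded intervals. It also contains the normal, gamma and Beta distribution functions with fixed parameters, and their inverses. Thus a normal or Beta variable costs one draw and one operation. The vine, onion and Bartlett methods are tame, as is rejection from the cube. Rounding and periodic functions on an unbounded range are not available as single tame operations.

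### 2.2. Matrix multiplication and cubic forms

Let $A,B,C$ be $n\times n$ matrices of variables. The *rank* $r(n)$ of matrix multiplication is the least number of products $a(A)b(B)c(C)$ of real linear forms whose sum is $\operatorname{tr}(ABC)$. The *border rank* $\underline r(n)$ is the least $r$ such that $\operatorname{tr}(ABC)$ is a limit of sums of $r$ such products. We use two standard facts [15, Chapters 15 and 20]. First,

$$r(n)\ge\underline r(n)\ge n^\omega. \tag{1}$$

Second, for every $\tau>\omega$, matrices of order $d$ can be multiplied, and nonsingular triangular ones inverted, in $O(d^\tau)$ arithmetic steps.

**Definition 3** (*Length*). The length of a cubic form is the least number of products of three linear forms of which it is the sum.

A linear substitution cannot increase the length.

**Lemma 1.** *Suppose that a linear substitution turns the cubic form $c$ into a nonzero multiple of $\operatorname{tr}(ABC)$. If $c$ has length at most $\ell$, then $r(n)\le6\ell$. If $c$ is a limit of forms of length at most $\ell$, then $\underline r(n)\le6\ell$.*

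**Proof.** Make the substitution and keep the part that has degree one in each of $A$, $B$ and $C$. A product of three linear forms leaves at most six products $a(A)b(B)c(C)$. Both steps are continuous in $c$. ■

**Lemma 2.** *Let $T$ be a subspace of codimension $k$ of the symmetric $d\times d$ matrices. If the form $\operatorname{tr}K^3$ restricted to $T$ has length at most $\ell$, then $r(n)\le6(\ell+2kd)$.*

**Proof.** Choose $k$ of the entries $K_{ij}$, $i\le j$, that are linear functions on $T$ of the remaining entries. Each entry occurs in at most $d$ monomials of $\operatorname{tr}K^3$. Let $c$ be the sum of the monomials that contain no chosen entry. On $T$, the form $c$ differs from $\operatorname{tr}K^3$ by at most $kd$ products. The remaining entries are free coordinates on $T$, so $c$ has length at most $\ell+kd$. Hence the unrestricted form $\operatorname{tr}K^3$ has length at most $\ell+2kd$.

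Now substitute

$$K=\begin{bmatrix}0&A&C^{\mathrm T}\\A^{\mathrm T}&0&B\\C&B^{\mathrm T}&0\end{bmatrix},$$

padded with zeros. Then $\operatorname{tr}K^3=6\operatorname{tr}(ABC)$, and Lemma 1 applies. ■

### 2.3. Cubic terms of computed functions

For a $C^3$ map $f$ and a given base point, $f_{[k]}$ denotes the homogeneous term of degree $k$ in the Taylor expansion. The next lemma is a third-order version of the argument in [11].

**Lemma 3.** *Consider a computation from real inputs $u$ that uses affine combinations and $g$ operations. Suppose that each operation has at most two arguments and is $C^3$ near the point where it is evaluated at $u=u_0$. Expand at $u_0$.*

(a) *The cubic term of every value has length at most $3g$.*

(b) *Let $\Phi$ be a vector of values, and let $f$ be any $C^3$ function such that $f\circ\Phi$ is constant near $u_0$. Then $f_{[3]}\circ\Phi_{[1]}$ has length at most $3g$, where $f$ is expanded at $\Phi(u_0)$.*

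**Proof.** For an operation with arguments $a,b$, list the quadratic forms $a_{[1]}^2$, $a_{[1]}b_{[1]}$ and $b_{[1]}^2$. This gives at most $3g$ forms $q_i$. Let $\mathcal Q$ be their span. Let $\mathcal J$ be the vector space of all sums $\sum_i q_i\ell_i$ with $\ell_i$ linear. Every element of $\mathcal J$ has length at most $3g$.

For any $C^3$ function $f$ and any vector of values $\Phi$, the chain rule gives

$$\begin{aligned}(f\circ\Phi)_{[2]}&=Df(\Phi_{[2]})+f_{[2]}(\Phi_{[1]}),\\(f\circ\Phi)_{[3]}&=Df(\Phi_{[3]})+D^2f(\Phi_{[1]},\Phi_{[2]})+f_{[3]}(\Phi_{[1]}).\end{aligned}\tag{2}$$

We claim that every value has its quadratic term in $\mathcal Q$ and its cubic term in $\mathcal J$. This is true of the inputs and is preserved by affine combinations. If $f$ is an operation and $\Phi=(a,b)$ is its pair of arguments, then $f_{[2]}(\Phi_{[1]})\in\mathcal Q$ and $f_{[3]}(\Phi_{[1]})\in\mathcal J$. So (2) proves the claim by induction, and (a) follows.

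In (b), the left side of the second identity in (2) is zero, and the first two terms on the right lie in $\mathcal J$. Hence so does the third. ■

The following fact is known in perturbation theory as Wigner's $2n+1$ rule.

**Lemma 4.** *Let $G(y,u)$ and $u(y)$ be $C^3$, with $\nabla_uG(y,u(y))=0$ for $y$ near $y_0$. Put $F(y)=G(y,u(y))$. Then the length of $F_{[3]}$ at $y_0$ is at most the length of $G_{[3]}$ at $(y_0,u(y_0))$.*

**Proof.** The point $u(y_0)+u_{[1]}(h)$ is within $O(\|h\|^2)$ of $u(y_0+h)$, which is a critical point of $G(y_0+h,\cdot)$. Therefore

$$F(y_0+h)=G\big(y_0+h,\;u(y_0)+u_{[1]}(h)\big)+O(\|h\|^4).$$

Thus $F_{[3]}(h)=G_{[3]}(h,u_{[1]}(h))$, which is a linear substitution. ■

## 3. A lower bound for all tame generators

### 3.1. Background results

We need the following properties of definable sets and maps in an o-minimal structure [13].

**Property 1.** Images, closures, infima, limits and derivatives of definable objects are definable. A definable set has finitely many connected components, each definable. Dimension is not increased by definable maps or by closure.

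**Property 2.** From a definable family of nonempty sets, one point can be selected from each set by a definable map.

**Property 3.** Let $\mathcal B$ be an open ball. Given finitely many definable functions on $\mathcal B\times(0,1)$, there are a smaller ball $\mathcal B'$ and $\varepsilon_0>0$ such that each function is $C^4$ and has constant sign, possibly zero, on $\mathcal B'\times(0,\varepsilon_0)$.

**Property 4.** Every closed definable subset of $\mathbb R^k$ is the zero set of a definable $C^3$ function.

Property 3 follows from $C^4$ cell decomposition, by taking the lowest band above an open cell in $\mathcal B$.

**Lemma 5.** *Let $F_\varepsilon(y)$ be definable on $\mathcal B\times(0,1)$ and converge pointwise to a finite $F_0(y)$ as $\varepsilon\downarrow0$. Then on some smaller ball $F_0$ is $C^3$, and the derivatives of $F_\varepsilon$ in $y$ of order at most three converge pointwise to those of $F_0$.*

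**Proof.** Fix a coordinate $i$ with unit vector $e_i$. By Property 3, applied twice, we may assume that $F$ is $C^4$ in $(y,\varepsilon)$ and that $\partial_\varepsilon\partial_iF$ has constant sign. Then $\partial_iF_\varepsilon$ tends monotonically to a definable limit $\gamma$ with values in $[-\infty,\infty]$. On a smaller ball, $\gamma$ is either finite and continuous, or identically $+\infty$, or identically $-\infty$. Monotone convergence gives

$$F_0(y+he_i)-F_0(y)=\int_0^h\gamma(y+te_i)\,dt.$$

So $\gamma$ is finite and equals $\partial_iF_0$. Repeat this for each $i$, and then for the families of first and second derivatives. ■

### 3.2. The distance from the support

**Theorem 1.** *Consider a tame generator whose accepted trials almost surely cost at most $s$. Let $\mathcal K\subset\mathbb R^p$ be the support of its output law, and put*

$$F(y)=\min_{x\in\mathcal K}\|y-x\|^2.$$

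*Then $\dim\mathcal K\le s$. At every point near which $F$ is $C^3$, the form $F_{[3]}$ is a limit of forms of length at most $3(2s+p)$.*

**Proof.** *Step 1: reduction to open pieces.* There are finitely many accepting paths of cost at most $s$. Fix one, with $m$ draws. Ignoring its tests, consider the set of $u\in(0,1)^m$ at which all its operations are defined. This set is open and definable. Let $\Omega$ be one of its finitely many components.

Every value is analytic on $\Omega$. So each tested value $v$ is either identically zero on $\Omega$ or nonzero almost everywhere. Up to a null set, the inputs in $\Omega$ that follow the path therefore form either the empty set or an open set

$$U=\{u\in\Omega:\ \sigma_vv(u)>0\text{ for every tested }v\not\equiv0\},\qquad\sigma_v=\pm1.$$

Call the nonempty sets $U$ *pieces*, and let $\Phi_U$ be the output map on $U$.

Since $U$ is open and $\Phi_U$ is continuous, $\Phi_U(U)\subset\mathcal K$. The output lies almost surely in the union of these images. Hence $\mathcal K$ is the closure of that union, and $\dim\mathcal K\le s$ by Property 1. Moreover,

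$$F=\min_UF^U,\qquad F^U(y)=\inf_{u\in U}\|y-\Phi_U(u)\|^2. \tag{3}$$

*Step 2: a barrier.* The infimum in (3) need not be attained. For each operation, Property 4 gives a definable $C^3$ function $\varphi$ that vanishes exactly outside its domain. On that domain put $b(x)=\|x\|^2+\varphi(x)^{-2}$. The sublevel sets of $b$ are compact. Define on $U$

$$\beta(u)=\sum_{\text{draws}}\frac1{u_i(1-u_i)}+\sum_{\text{operations}}b(\text{arguments})+\sum_{\text{tested }v\not\equiv0}\frac1{\sigma_vv(u)}.$$

The sublevel sets of $\beta$ are compact subsets of $U$. To see this, take a sequence in $U$ on which $\beta$ is bounded. A subsequence converges to some $u^*\in(0,1)^m$. By induction along the path, the arguments of each operation converge to a point of its domain, and this point is their value at $u^*$. So all operations are defined at $u^*$. As $u^*$ lies in the closure of the component $\Omega$, it lies in $\Omega$. The last sum then shows that $u^*\in U$.

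Put

$$G_\varepsilon(y,u)=\|y-\Phi_U(u)\|^2+\varepsilon\beta(u),\qquad F_\varepsilon(y)=\min_{u\in U}G_\varepsilon(y,u).$$

The minimum is attained, and Property 2 gives a definable minimizer $u_\varepsilon(y)$. It is a critical point because $U$ is open. Since $\beta$ is finite and nonnegative, $F_\varepsilon\to F^U$ pointwise as $\varepsilon\downarrow0$.

The function $G_\varepsilon$ is computed from $(y,u)$ by at most $2s+p$ operations of class $C^3$: at most $s$ for the path, at most $s$ for $\beta$, and $p$ squarings. By Lemmas 3(a) and 4, the cubic term of $F_\varepsilon$ has length at most $3(2s+p)$ on any open set where $u_\varepsilon$ is $C^3$.

*Step 3: passage to the limit.* Suppose that $F$ is $C^3$ near $y_0$, and take any small ball around $y_0$. The finitely many closed sets $\{F=F^U\}$ cover it, so one of them contains a smaller ball. Fix that $U$.

By Property 3 and Lemma 5, we can shrink the ball again so that $u_\varepsilon$ is $C^3$ on it for all small $\varepsilon$, and the cubic terms of $F_\varepsilon$ converge there to those of $F$. At points of this ball, $F_{[3]}$ lies in the closure of the set of forms of length at most $3(2s+p)$. Such points occur arbitrarily near $y_0$, and $F_{[3]}$ depends continuously on the base point. ■

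### 3.3. Correlation and covariance matrices

We can now prove the main result.

**Theorem 2.** *Suppose that the output law of a tame generator has support $\mathcal E$ or $\mathcal P$. Then with positive probability a trial is accepted and costs at least*

$$\frac{\underline r(n)}{180}\ \ge\ \frac{\lfloor d/3\rfloor^{\omega}}{180}.$$

**Proof.** Let $s$ be the supremum of the costs of accepting paths that have positive probability. We may assume that $s$ is finite, so that it is attained. By Theorem 1, $s\ge d(d-1)/2\ge5d^2/12$.

If the support is $\mathcal E$, extend each accepting path. Draw $d$ more uniform variables $u_i$, put $w_i=u_i/(1-u_i)$, and return the matrix $(w_iw_jR_{ij})$. This adds at most $d^2+2d$ instructions and changes the support to $\mathcal P$.

In either case, apply Theorem 1 to $\mathcal P$ with the Frobenius norm and $p=d(d+1)/2$. Wherever $F$ is smooth, $F_{[3]}$ is a limit of forms of length at most

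$$3\left(2s+2d^2+4d+\tfrac12d(d+1)\right)\le3\left(2s+\tfrac{13}4d^2\right)\le30s. \tag{4}$$

Here $F(Y)$ is the sum of the squares of the negative eigenvalues of $Y$. Near $Y_0=\operatorname{diag}(I_{d-n},-I_n)$ it is the analytic function

$$F(Y)=\frac1{2\pi i}\oint_{|z+1|=1}z^2\operatorname{tr}(zI-Y)^{-1}\,dz.$$

Put $D_z=(zI-Y_0)^{-1}$. Expanding the inverse and integrating by parts gives

$$F_{[3]}(H)=\frac1{2\pi i}\oint\frac{2z}3\operatorname{tr}(D_zH)^3\,dz.$$

For $H=\begin{bmatrix}V&W\\W^{\mathrm T}&0\end{bmatrix}$ we have

$$\operatorname{tr}(D_zH)^3=\frac{\operatorname{tr}V^3}{(z-1)^3}+\frac{3\operatorname{tr}(W^{\mathrm T}VW)}{(z-1)^2(z+1)}.$$

The residue at $-1$ yields $F_{[3]}(H)=-\frac12\operatorname{tr}(W^{\mathrm T}VW)$. Take

$$V=\begin{bmatrix}0&A\\A^{\mathrm T}&0\end{bmatrix},\qquad W=\begin{bmatrix}C^{\mathrm T}\\B\end{bmatrix},$$

padded with zeros. Then $F_{[3]}(H)=-\operatorname{tr}(ABC)$. Lemma 1 and (4) give $\underline r(n)\le180s$, and (1) completes the proof. ■

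Theorem 2 applies to the LKJ distribution for every $\eta>0$. It also applies to a tame Markov chain on $\mathcal E$ that is run from the identity for a fixed number of steps, once its law has full support.

## 4. Lower bounds for almost every trial

Theorem 2 allows the expensive trials to be rare. They cannot be rare when the output satisfies a suitable equation. Tameness is not needed in this section.

**Lemma 6.** *Suppose that the output law has a density with respect to volume on an embedded analytic manifold $\mathcal M$. Consider an accepting path of positive probability with $m$ draws and $g$ operations. Then $m\ge\dim\mathcal M$, and there is a point $x\in\mathcal M$ with the following property. For every $C^3$ function $f$ that is constant on $\mathcal M$ near $x$, the restriction of $f_{[3]}$ to the tangent space at $x$ has length at most $3g$.*

**Proof.** Let $\Phi$ be the output map of the path. The inputs that follow the path and satisfy $\Phi(u)\in\mathcal M$ form a set $S$ of positive measure. Let $u\in S$ be a density point of $S$.

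Near $\Phi(u)$, the manifold is the zero set of finitely many analytic functions. Their compositions with $\Phi$ vanish on a subset of positive measure of a small ball around $u$, and hence on the whole ball. So almost all of $S$ is covered by countably many balls that $\Phi$ maps into $\mathcal M$.

If the differential of $\Phi$ had rank below $\dim\mathcal M$ throughout these balls, their image would have volume zero by Sard's theorem. This contradicts the existence of a density. Thus at some point $u_0$ the map $\Phi_{[1]}$ is onto the tangent space at $x=\Phi(u_0)$, and in particular $m\ge\dim\mathcal M$. Apply Lemma 3(b), and compose with a linear right inverse of $\Phi_{[1]}$. ■

A matrix is *irreducible* if no permutation of the variables makes it block diagonal. The symmetric matrices with $d$ given distinct eigenvalues form a manifold of dimension $d(d-1)/2$. A rotation in the plane $(i,j)$ moves the diagonal in the direction $R_{ij}(e_i-e_j)$. At an irreducible matrix these directions span all vectors with sum zero. Hence the irreducible correlation matrices with these eigenvalues form an analytic manifold of dimension $(d-1)(d-2)/2$. Generators with prescribed eigenvalues are discussed in [16].

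**Theorem 3.** *Almost every accepted trial of a generator costs at least $r(n)/180\ge\lfloor d/3\rfloor^\omega/180$ if its output is one of the following.*

(a) *A correlation matrix $R$ with any density on $\mathcal E$, together with its determinant, its Cholesky factor, or its partial correlations on a fixed regular vine.*

(b) *A correlation matrix with given distinct eigenvalues, having any density on the manifold just described.*

(c) *An orthogonal matrix having any density with respect to Haar measure.*

**Proof.** Fix an accepting path of positive probability, with cost $s$, $m$ draws and $g$ operations.

(a) The determinant is the product of the squared diagonal entries of the Cholesky factor. It is also the product of the terms $1-\rho^2$ over the edges of a regular vine [1, Theorem 1]. So at most $\binom d2$ further operations produce the pair $(R,\det R)$.

Apply Lemma 6 to $\mathcal M=\{(R,y):R\in\mathcal E,\ y=\det R>0\}$. It gives $m\ge\binom d2$. Hence $d^2\le3s$, and the extended path has at most $g+m\le s$ operations. The function $f=\log\det R-\log y$ vanishes on $\mathcal M$. On the tangent space its cubic term is

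$$\tfrac13\operatorname{tr}K^3-\tfrac13(\operatorname{tr}K)^3,\qquad K=R^{-1/2}HR^{-1/2},$$

where $H$ is symmetric with zero diagonal. So $\operatorname{tr}K^3$ has length at most $3s+1$ on a subspace of codimension $d$. By Lemma 2, $r(n)\le6(3s+1+2d^2)\le60s$.

(b) Here $s\ge(d-1)(d-2)/2\ge d^2/4$. The function $f=\operatorname{tr}R^3$ is constant on the manifold, and $f_{[3]}(H)=\operatorname{tr}H^3$. The tangent space has codimension $2d-1$ in the symmetric matrices. Lemmas 6 and 2 give $r(n)\le6(3s+4d^2)\le114s$.

(c) Let $Q_0$ be the point given by Lemma 6. Split the first $3n$ indices into three blocks, and put

$$f(Q)=\operatorname{tr}\left[(Q_0^{\mathrm T}Q)_{31}(Q^{\mathrm T}Q)_{13}\right].$$

This vanishes on the orthogonal group. Let $Z$ be the skew-symmetric matrix with $Z_{12}=A$, $Z_{23}=B$, $Z_{31}=C$, and zeros outside these blocks and their mirror images. Then $Q_0Z$ is a tangent vector, and $f(Q_0+Q_0Z)=-\operatorname{tr}(ABC)$. Lemmas 6 and 1 give $r(n)\le18s$. ■

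Part (a) covers approximate samplers, since the density is arbitrary. It is also sharp up to an absolute constant. The onion method produces a Cholesky factor $L$ at cost $O(d^2)$. Forming $LL^{\mathrm T}$ then costs at most $r(d)\le r(4n)\le64r(n)$, and $r(n)\ge n^2$.

## 5. Algorithm for generating correlation matrices with any regular vine

We now show that the choice of vine does not affect the exponent. Let $T_1,\dots,T_{d-1}$ be a regular vine, and let $T_d$ consist of the single edge of $T_{d-1}$, viewed as a node. We identify each node of $T_k$ with its constraint set, which has $k$ elements. A node with conditioned set $\{i,j\}$ and conditioning set $D$ has the *children* $D\cup\{i\}$ and $D\cup\{j\}$.

**Lemma 7.** *If $t$ nodes form a connected set in $T_l$, then their descendants in $T_{l-h}$ form a connected set of $t+h$ nodes.*

**Proof.** By regularity, adjacent nodes of $T_l$ share a child. The given nodes are therefore $t$ edges of $T_{l-1}$ that form a subtree, and this subtree has $t+1$ nodes. Iterate. ■

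Let $X$ be a centered vector with covariance matrix $R$. For a node $S$ and an index $i$ in its conditioned set, let $z(i,S)$ be the standardized residual of $X_i$ after regression on the other variables in $S$. In $T_1$ put $z(i,\{i\})=X_i$. Then

$$z(i,D\cup\{i,j\})=\frac{z(i,D\cup\{i\})-\rho_{ij;D}\,z(j,D\cup\{j\})}{\sqrt{1-\rho_{ij;D}^2}}. \tag{5}$$

Both residuals on the right belong to our collection, by Property 4 of [1]. Equation (5) is the Gaussian case of the usual recursion for conditional distributions on a vine [17].

Let $z_k$ be the vector of the residuals attached to $T_k$, with at most two for each node. Iterating (5) gives matrices $\Gamma_{k,l}$ such that

$$z_l=\Gamma_{k,l}z_k,\qquad\Gamma_{k,l}=\Gamma_{m,l}\Gamma_{k,m}\quad(k<m<l).$$

A row of $\Gamma_{k,l}$ is supported on the descendants of its node, and we store only those entries.

Choose nodes $S_1\subset\dots\subset S_d$, each a child of the next. Let $i_k$ be the element added in $S_k$. The residuals $\xi_k=z(i_k,S_k)$ are the Gram–Schmidt orthonormalization of $X_{i_1},\dots,X_{i_d}$. Let $N_{k,l}$ be the matrix, obtained from (5), that expresses $\xi_{k+1},\dots,\xi_l$ in terms of $z_k$. The algorithm is as follows.

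1. Generate the partial correlations $\rho_{ij;D}$ independently from $\mathrm{Beta}(\alpha,\alpha)$ on $(-1,1)$, with $\alpha=\eta+(d-2-\#D)/2$.
2. Compute $(\Gamma_{1,d},N_{1,d})$ by the following recursion on intervals $[k,l]$.
   - (a) If $l=k+1$, read both matrices from (5).
   - (b) Otherwise put $h=l-k$ and $m=\lfloor(k+l)/2\rfloor$, and treat $[k,m]$ and $[m,l]$.
   - (c) Cover $T_l$ by $O(d/h)$ connected sets of at most $h+1$ nodes. For each set, compute the corresponding rows of $\Gamma_{m,l}\Gamma_{k,m}$.
   - (d) Stack $N_{k,m}$ and $N_{m,l}\Gamma_{k,m}$ to obtain $N_{k,l}$.
3. Put the row for $\xi_1=X_{i_1}$ on top of $N_{1,d}$, and call the result $M$.
4. Return $R=M^{-1}(M^{-1})^{\mathrm T}$.

**Theorem 4.** *For every regular vine, every $\eta>0$ and every $\tau>\omega$, this algorithm generates the LKJ distribution in $O(d^\tau)$ arithmetic steps. The constant does not depend on the vine or on $\eta$. With ordinary matrix multiplication it takes $O(d^3)$ steps.*

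**Proof.** Step 1 produces the partial correlations of an LKJ matrix $R$ [1, Section 2.4]. Since $\xi=MX$ has identity covariance, $MRM^{\mathrm T}=I$. So Step 4 returns $R$.

To obtain the cover in (c), take a walk that traverses each edge of $T_l$ twice, and cut it into stretches of at most $h$ steps. By Lemma 7, each resulting set has at most $2h+1$ descendants in each of $T_m$ and $T_k$. Its rows are therefore given by one product of matrices of order at most $4h+2$. The product in (d) involves only descendants of $S_l$, so it also has order $O(h)$.

An interval of length $h$ thus takes $O(dh^{\tau-1})$ steps apart from the recursive calls. Since $\tau>2$, Step 2 takes

$$O\Big(\sum_{j\ge0}2^jd\,(d/2^j)^{\tau-1}\Big)=O(d^\tau)$$

steps. The matrix $M$ is triangular after its columns are permuted, so Step 4 has the same bound. Ordinary multiplication corresponds to $\tau=3$. ■

Theorems 2 and 4 together give the following.

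**Corollary 5.** *Fix $\eta>0$. The infimum of the numbers $\tau$ for which the LKJ distribution has tame generators with every trial costing $O(d^\tau)$ is $\omega$. This holds whether or not linear operations are counted.*

## 6. Computational time analysis

It remains to consider the expected cost when only $R$ is returned. The next construction uses two known devices. One is to pack a row of integers into a single number; see [18]. The other is that shrinking $\mathcal E$ towards the identity bounds the smallest eigenvalue from below [19, Theorem 1].

**Theorem 6.** *The uniform distribution on $\mathcal E$ has a tame generator that never rejects and takes $O(d^2\log d)$ arithmetic steps in expectation.*

**Proof.** Put $q=\binom d2$, $t=d^{-3}$ and $\delta=t/(2d)$. Divide the space of off-diagonal entries into cubes of side $\delta$. Each matrix in a cube is within operator norm distance less than $t/2$ of its lower corner. Call a cube *good* if the smallest eigenvalue at that corner exceeds $t/2$. Good cubes lie in $\mathcal E$. Every correlation matrix with smallest eigenvalue at least $t$ lies in a good cube.

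Let $\mathcal E_j=I+(1-t)^j(\mathcal E-I)$. The generator is as follows.

1. Generate the Cholesky factor $L$ of a uniform matrix $R'$ by the onion method, without forming $R'$.
2. With probability $(1-t)^q$, let $R^*=tI+(1-t)R'$.
3. Otherwise find $J$ with $R'\in\mathcal E_J\setminus\mathcal E_{J+1}$, and let $R^*=I+(1-t)^{-J}(R'-I)$.
4. If the cube of $R^*$ is good, return a new uniform point of that cube. Otherwise return $R^*$.

In Step 2, $R^*$ is uniform on $\mathcal E_1$, which has relative volume $(1-t)^q$. In Step 3, it is uniform on $\mathcal E\setminus\mathcal E_1$ given each value of $J$. So $R^*$ is uniform on $\mathcal E$, and Step 4 preserves this law.

Step 3 is taken with probability at most $qt\le1/d$. In that case we form $R'$ and find $J$ by doubling and bisection. This needs $O(\log(J+2))$ tests of positive definiteness, each taking $O(d^3)$ steps. Since $\mathbb EJ\le1/t$, this branch, including Step 4, contributes $O(d^2\log d)$ to the expectation.

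After Step 2 the cube is certainly good, and we need only identify it. Put $N=d^9$. Round the entries of $NL$ down by bisection to get an integer matrix $P$. The entries of $PP^{\mathrm T}/N^2$ are within $2d/N$ of those of $R'$.

Let $b=2dN^2+1$ and $v=(1,b,\dots,b^{d-1})^{\mathrm T}$. The vector $P(P^{\mathrm T}v)$ takes $O(d^2)$ steps to compute. After $dN^2\sum_jv_j$ is added to its $i$th entry, the digits of that entry in base $b$ are the numbers $(PP^{\mathrm T})_{ij}+dN^2$. Bisection extracts each digit in $O(\log d)$ steps.

This identifies the cube unless some off-diagonal entry of $R^*$ is within $4d/N$ of a multiple of $\delta$. Each such entry has a scaled $\mathrm{Beta}(d/2,d/2)$ law [1], with density $O(\sqrt d)$. The exception therefore has probability

$$O\!\left(q\sqrt d\,\delta^{-1}d/N\right)=O(d^{-3/2}).$$

When the approximation does not decide the cube, we form $R^*$ in $O(d^3)$ steps. The total expectation is $O(d^2\log d)$. ■

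This generator handles integers with order $d\log d$ digits at unit cost, so it offers no advantage in floating point arithmetic. It shows that if $\omega>2$, Theorem 2 cannot be extended to expected cost, and the extra output in Theorem 3(a) cannot be dropped. Table 1 collects the bounds.

**Table 1.** Orders of cost in exact real arithmetic, for any $\tau>\omega$.

| Output | Cost measured | Lower bound | Upper bound |
|---|---|---|---|
| Cholesky factor of an LKJ matrix | worst case | $d^2$ | $d^2$ |
| LKJ matrix, tame generator | worst case | $d^\omega$ | $d^\tau$ |
| LKJ matrix with its determinant or vine | almost every accepted trial | $d^\omega$ | $d^\tau$ |
| Haar orthogonal matrix | almost every accepted trial | $d^\omega$ | $d^\tau$ |
| Uniform correlation matrix | expectation | $d^2$ | $d^2\log d$ |

The lower bounds $d^2$ count the draws, as in Lemma 6. The upper bound for Haar matrices comes from the fast QR factorization [20] of a Gaussian matrix.

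## 7. Conclusions

The comparison of methods begun in [1] has a definite answer at the level of exponents. In exact real arithmetic, the onion method and the vine method on any regular vine attain the worst-case exponent $\omega$. No tame generator supported on the whole set of correlation matrices does better. The obstacle is the shape of that set, so changing the density does not remove it.

When the determinant or the partial correlations are returned too, the lower bound applies to almost every accepted trial. An application that can work with the Cholesky factor alone avoids it.

Our results count operations on exact real numbers. They give no lower bound for the number of bit operations in finite precision, and they do not rank the constant factors of particular implementations.
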